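# Relative Age of Information: Limits of Packet Management under Poisson Arrivals and Aging Service Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relative Age of Information (rAoI) is the age at the receiver minus the age at the transmitter. Zou, Ozel and Subramaniam studied its moments under three packet management schemes. We bound how much any causal single-server policy can improve on the two non-preemptive ones, M/GI/1/1 and M/GI/1/2\*, when arrivals are Poisson and preempted work is lost. For new-better-than-used service times, the $k$th moment can be reduced by at most a factor $k+1$ for $k=1,2,3$, and this is sharp. The pattern fails for high moments, where our results hold up to factors polynomial in $k$. For service times with increasing failure rate, the improvement is at most $2^{k/3}$, and M/D/1/1 attains this bound. In the limit of large arrival rates, the worst case over the same class is $(1.1557\ldots)^k$ for both schemes. For deterministic service, we give a parameter-free preemption rule that is optimal, up to a polynomial in $k$, for every moment and every arrival rate.

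## I. Introduction

In a status update system, a new packet makes the earlier ones obsolete, so the transmitter must decide which packets to store, drop or interrupt. The effect of these decisions is commonly measured by the Age of Information (AoI) [1]–[3]. Part of that age is caused by the source and is beyond the transmitter's control. The *relative Age of Information (rAoI)*, proposed in [4] and [5], removes this part by subtracting the age at the transmitter.

Zou, Ozel and Subramaniam [4] study the moments of rAoI for M/GI/1 with preemption, M/GI/1/1 and M/GI/1/2\*. They find that preemption is the best of the three for exponential service and diverges with the load for deterministic service. The two non-preemptive schemes behave well in both cases. Their comparison leaves open how far these two schemes are from the best possible policy. For the mean, rAoI and AoI differ by a constant. Higher moments also involve the dependence between the two ages.

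The closest earlier guarantee is due to Bedewy, Sun and Shroff [6]. For new-better-than-used (NBU) service, they show that serving the newest packet without preemption is within one mean service time of the optimal mean AoI. The case $k=1$ of our first theorem follows readily from this and from known formulas [3]. Our contribution concerns $k\ge2$. Selective preemption has been studied for fixed transmission times [7], through thresholds on elapsed service [8], [9], and by dynamic programming [10], [11], with general age penalties in [11]. To our knowledge, these works give no worst-case guarantee for higher moments over a class of service distributions.

We consider Poisson arrivals and compare with all causal policies in which preempted work is lost. For NBU service and $k\le3$, the largest possible improvement on either non-preemptive scheme is the factor $k+1$, and exponential service is extremal (Theorem 1). The remaining results hold up to polynomial factors in $k$. For service with increasing failure rate (IFR), the improvement is at most $2^{k/3}$ (Theorem 2). For deterministic service, we determine the optimum and attain it with a simple rule. At a suitable arrival rate, this rule gains $2^{k/3}$ over M/D/1/1 and at least $1.186^k$ over M/D/1/2\* (Theorem 3). Finally, we find the exact worst-case exponential rate for both schemes under IFR service as the arrival rate tends to infinity (Theorem 4).

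## II. The Model and the Improvement Factor

Packets arrive at the transmitter according to a Poisson process of rate $\lambda$ and are stamped with their arrival times $t_i$. Let $u_T(t)$ and $u_R(t)$ be the largest stamps that have arrived and have been delivered by time $t$. Both ends initially hold a packet with stamp $0$. The two ages and the rAoI are

$$\Delta_T(t)=t-u_T(t),\qquad \Delta_R(t)=t-u_R(t),\qquad \Gamma(t)=u_T(t)-u_R(t).$$

The server runs one transmission *attempt* at a time. Each attempt has an independent service requirement distributed as $S>0$, with $\bar F(y)=\mathbb P(S>y)$ and $m_j=\mathbb E[S^j]$.

A *policy* may start an attempt on any packet that has arrived, abort an attempt, or idle. Aborted work is lost, and only finitely many attempts start in any bounded interval. Decisions may depend on past arrivals, past completions and independent randomization. For an integer $k\ge1$, define

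$$M_k(\pi)=\liminf_{T\to\infty}\frac1T\int_0^T\mathbb E[\Gamma^k(t)]\,dt,\qquad M_k^*=\inf_\pi M_k(\pi),\qquad I_k(\pi)=\frac{M_k(\pi)}{M_k^*}.$$

We call $I_k(\pi)$ the *improvement factor*. It does not depend on the unit of time.

We write $\pi_1$ for M/GI/1/1, which drops arrivals that find the server busy. We write $\pi_2$ for M/GI/1/2\*, which stores the newest such arrival and serves it next. Both systems are regenerative, and we use their stationary versions.

The service time is NBU if $\bar F(x+y)\le\bar F(x)\bar F(y)$ for all $x,y\ge0$. It is IFR if $\bar F$ is log-concave. IFR implies NBU, and both classes contain the exponential and deterministic distributions.

Let $S'$ be a copy of $S$, let $S_e$ have density $\bar F/m_1$, and let $X,X'$ be exponential with rate $\lambda$, all independent. Integrating the NBU inequality gives the stochastic ordering

$$S_e\le_{\rm st}S,\qquad\text{and hence}\qquad \mathbb E[S_e^j]=\frac{m_{j+1}}{(j+1)m_1}\le m_j. \tag{1}$$

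Put $\rho=\lambda m_1$ and $q=\min(1,\rho)$. Under $\pi_1$ or $\pi_2$, let $p$ be the probability that the server is busy. Every service is followed by an idle time of mean at most $1/\lambda$, so $\rho/(1+\rho)\le p\le q$. The stationary residual service time is distributed as $S_e$ with probability $p$ and is zero otherwise. Let $R$ be an independent variable with this law.

## III. Bounding rAoI for Queuing Disciplines

Throughout this section, $S$ is NBU. Our reference is a receiver that sees the transmitter with a fixed delay $s$. Its rAoI is $u_T(t)-u_T(t-s)$. Conditioning on $\Delta_T(t)$ gives the stationary $k$th moment

$$\phi_k(s)=\int_0^s\lambda e^{-\lambda y}\,\mathbb E[(s-y+X)^k]\,dy .$$

This function is increasing and is at most $\mathbb E[(s+X)^k]$. In particular,

$$\phi_1(s)=s,\qquad \phi_2(s)=s^2+\frac{2(1-e^{-\lambda s})}{\lambda^2},\qquad \phi_3(s)=s^3+\frac{6s}{\lambda^2}. \tag{2}$$

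### A. Arbitrary Policies

The following use of the NBU property is in the spirit of [6].

**Lemma 1.** *Under any policy, and conditionally on the arrival process, $\Gamma(t)\ge_{\rm st}u_T(t)-u_T(t-S)$. Consequently*

$$M_k^*\ge\mathbb E[\phi_k(S)]. \tag{3}$$

*For exponential service, M/M/1 with preemption attains (3).*

*Proof.* Fix an arrival $t_i\le t$. Condition also on the randomization and on the requirements of all attempts on packets older than $i$. The schedule is then determined until a packet with index at least $i$ is delivered. Suppose it gives the attempts on these packets running times $y_1,y_2,\ldots$ up to time $t$. Since $\sum_jy_j\le t-t_i$, none of them completes with probability

$$\prod_j\bar F(y_j)\ge\bar F(t-t_i).$$

The right side is the conditional probability that $u_T(t-S)<t_i$. This proves the ordering, and (3) follows as $t\to\infty$. With exponential service and preemption, the displayed inequality is an equality. ∎

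### B. M/GI/1/1

Here $p=\rho/(1+\rho)$. The AoI is the last completed service time plus the independent age of a renewal process with cycle $X+S'$. That renewal age has Laplace transform

$$\frac{1-\frac{\lambda}{\lambda+s}\mathbb E[e^{-sS}]}{s(m_1+1/\lambda)}=\frac{\lambda}{\lambda+s}\cdot\frac{1+\rho\,\mathbb E[e^{-sS_e}]}{1+\rho}.$$

Thus $\Delta_R$ is distributed as $S+X+R$.

The difference $\Delta_R^k-\Gamma^k=(\Gamma+\Delta_T)^k-\Gamma^k$ is nondecreasing in $\Gamma$. By Lemma 1, its mean is at least $\mathbb E[(S+X)^k]-\mathbb E[\phi_k(S)]$. Therefore

$$M_k(\pi_1)\le\mathbb E[\phi_k(S)]+D_k,\qquad D_k=\mathbb E[(S+X+R)^k]-\mathbb E[(S+X)^k]. \tag{4}$$

### C. M/GI/1/2\*

Start from the stationary state, suppress arrivals for a time $z$, and let $R_z$ be the residual service time at the end. At most one buffered packet enters service in the meantime. The density of $R$ on $(0,\infty)$ is at most $p/m_1$, so

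$$\mathbb P(R_z>r)\le\mathbb P(R>z+r)+\frac p{m_1}\int_0^z\bar F(z+r-y)\,dy=\mathbb P(R>r). \tag{5}$$

Now fix $t$ and $x\ge0$, and put $s=u_T(t)-x$. Condition on $u_T(t)$ and on the arrivals in $[s,t]$, the first of which is at $s+z$. The arrivals before $s$ are still Poisson, so the state just before $s$ has the stationary law.

The first delivery of a packet with stamp at least $s$ occurs at time $s+z+R_z+S$, and $\Gamma(t)>x$ exactly when this time exceeds $t$. By (5), this has probability at most that of $s+z+R+S>t$. The latter event is $u_T(t)-u_T(t-S-R)>x$. Hence

$$M_k(\pi_2)\le\mathbb E[\phi_k(S+R)]. \tag{6}$$

**Remark 1.** For both schemes, $M_k\to\mathbb E[(S+S_e)^k]$ as $\lambda\to\infty$. Indeed, (4) and (6) give $M_k\le\mathbb E[(S+S_e+X)^k]$. Conversely, during a service $\Delta_R$ is at least the previous service time plus the elapsed one, so $\mathbb E[\Delta_R^k]\ge p\,\mathbb E[(S+S_e)^k]$. Since $p\to1$ and $\mathbb E[\Delta_T^k]\to0$, Minkowski's inequality gives the limit.

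### D. The First Three Moments

**Theorem 1.** *Let $S$ be NBU and $k\in\{1,2,3\}$. Then $I_k(\pi_1)\le k+1$ and $I_k(\pi_2)\le k+1$ for every $\lambda$. For exponential service, both factors tend to $k+1$ as $\lambda\to\infty$.*

*Proof.* Take $m_1=1$. By (1),

$$\mathbb E[S+S_e]\le2,\qquad \mathbb E[(S+S_e)^2]=2m_2+m_3/3\le3m_2 .$$

For the third moment, let $\nu(y)=\bar F(y)-\mathbb P(S_e>y)\in[0,1]$. Then

$$b:=\int\nu=1-\frac{m_2}2\in\Big[0,\frac12\Big],\qquad \int y\nu=\frac{m_2}2-\frac{m_3}6,\qquad \int y^2\nu=\frac{m_3}3-\frac{m_4}{12}.$$

It follows that

$$\begin{aligned}\sigma&:=4m_3-\mathbb E[(S+S_e)^3]=2m_3-\tfrac32m_2^2-\tfrac14m_4\\&=3b(1-2b)+3\int(y-1)^2\nu(y)\,dy\ \ge\ 3b(1-2b)+\tfrac14b^3\ \ge\ 0.\end{aligned} \tag{7}$$

For the first inequality, note that the integral is smallest when $\nu$ is the indicator of an interval of length $b$ centered at $1$.

Thus $\mathbb E[(S+S_e)^k]\le(k+1)m_k$ for $k\le3$. The lower-order terms in (2) are increasing and subadditive, so their means at most double when $S$ is replaced by $S+S_e$. With (3) and (6), this proves the bound for $\pi_2$.

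For $\pi_1$, it suffices to show $D_k\le k\,\mathbb E[\phi_k(S)]$. Using $p(1+1/\lambda)=1$, we get

$$D_1=\frac{pm_2}2\le1,\qquad D_2=m_2+\frac{pm_3}3\le2m_2,$$

$$D_3=3m_3-\sigma+\frac{3m_2}\lambda-\frac{\frac32m_2^2+\frac14m_4}{1+\lambda}.$$

Since $m_4\ge m_2^2$ and $1/(1+\lambda)\ge1/\lambda-1/\lambda^2$,

$$D_3-3\mathbb E[\phi_3(S)]\le-\sigma+\frac{(1-b)(7b-1)}{\lambda}-\frac{18-7(1-b)^2}{\lambda^2}.$$

If $b\le1/7$, every term on the right is nonpositive. If $1/7\le b\le1/2$, the concave lower bound in (7) gives $\sigma\ge1/32$. The right side is then at most

$$-\frac1{32}+\frac5{4\lambda}-\frac{25}{2\lambda^2}=-\frac1{32}\Big(1-\frac{20}\lambda\Big)^2\le0 .$$

Finally, let $S$ be exponential and $\lambda\to\infty$. Lemma 1 gives $M_k^*\to k!$, and Remark 1 gives $M_k(\pi_i)\to(k+1)!$. ∎

## IV. Bounding Higher Moments of rAoI

Throughout this section, $S$ is IFR and $k\ge2$. We write $A\lesssim B$ if $A\le k^CB$ for an absolute constant $C$, independent of $k$, $\lambda$ and the service distribution. We write $A\approx B$ if this holds in both directions. Put

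$$\delta=\frac1{4k},\qquad \alpha_0=\frac{\ln2}3=0.2310\ldots$$

### A. The Non-Preemptive Schemes

**Lemma 2.** *For independent positive IFR variables $Y_1,Y_2,Y_3$,*

$$\mathbb E[(Y_1+Y_2+Y_3)^k]\lesssim\sup_{y_1,y_2,y_3>0}(y_1+y_2+y_3)^k\prod_j\mathbb P(Y_j>y_j).$$

*Proof.* For one such variable $Y$ and $i\ge1$, let $f(y)=y^i\mathbb P(Y>y)$ and $K=\sup f$. Let $y_0=\inf\{y:\mathbb P(Y>y)\le e^{-2i}\}$, so that $K\ge y_0^ie^{-2i}$. For $u\ge1$, log-concavity gives

$$f(uy_0)\le(uy_0)^ie^{-2iu}\le Ke^{-i(u-1)}.$$

Split $\mathbb E[Y^i]=i\int f(y)\,dy/y$ at $e^{-2}y_0$ and $y_0$. The three parts are at most $K$, $2iK$ and $K$. Apply this bound to each factor in each of the at most $(k+1)^2$ terms of the multinomial expansion. ∎

By (1), (3), (4) and (6), both schemes satisfy

$$M_k(\pi_i)\le M_k^*+q\,\mathbb E[(S+S'+X)^k].$$

By Lemma 2 and log-concavity, the last expectation is $\lesssim(2a+y)^k\bar F(a)^2e^{-\lambda y}$ for some $a,y>0$. Choose the unit of time so that $a=1$, and define $\alpha$ and $\beta$ by

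$$\lambda=\alpha k,\qquad \mathbb P(S\ge1)=e^{-\beta k}. \tag{8}$$

We obtain

$$M_k(\pi_i)\lesssim M_k^*+qU^k,\qquad U=\max_{y\ge0}\,(2+y)e^{-\alpha y-2\beta}. \tag{9}$$

For $\alpha\le1/2$, the maximum is $U=e^{2\alpha-1-2\beta}/\alpha$.

### B. Arbitrary Policies

The next two lemmas use the notation (8). They hold for any unit of time with $\beta<\infty$.

**Lemma 3.** *If $\alpha\le1$, then $M_k^*\gtrsim qL_1^k$, where $L_1=e^{\alpha-1-\beta}/\alpha$.*

*Proof.* Restricting the integral that defines $\phi_k$ to $y\le s/k$ gives

$$\phi_k(s)\ge\frac{1-e^{-\lambda s}}{4k}\,\mathbb E[(s+X)^k].$$

Both factors increase with $s$, so they are positively correlated at $s=S$. By (1),

$$1-\mathbb E[e^{-\lambda S}]=\rho\,\mathbb E[e^{-\lambda S_e}]\ge\rho\,\mathbb E[e^{-\lambda S}],$$

so the left side is at least $\rho/(1+\rho)\ge q/2$. Hence (3) gives $M_k^*\gtrsim q\,\mathbb E[(S+X)^k]$. Now restrict the expectation to $S\ge1$ and $X\ge1/\alpha-1$. ∎

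Lemma 3 accounts for one long inter-arrival time and one slow service. The next lemma also accounts for the time during which an older packet occupies the server.

**Lemma 4.** *Let $\alpha\ge1/5$ and $\theta\in[0,1]$. Let $g,w\ge0$ with $z=g+w\le1/2$. Then $M_k^*\gtrsim L_2^k$ and $M_k^*\gtrsim L_3^k$, where*

$$L_2=\min\big\{(1+\theta)e^{-\beta(1+\theta)},\ 2e^{-\beta(2+\theta)}\big\},$$

$$L_3=e^{-\beta(z+0.05)}\min\big\{2.05\,e^{-2\beta},\ (2+w)e^{-\alpha z-\beta(3+w)},\ (2+g)e^{-\alpha z-4\beta}\big\}.$$

*Proof.* Fix a policy and any deterministic time, which we relabel $0$. It suffices to prove the two bounds for $\mathbb E\int_0^5\Gamma^k\,dt$.

*A change of measure.* Let $\mathbb Q$ be the law of the system when every attempt begun at or after time $0$ has its requirement conditioned on $S\ge1$. Consider such an attempt that has run for a time $y$. It multiplies the likelihood of a history under $\mathbb P$, relative to $\mathbb Q$, by $\bar F(y)$ if $y<1$ and by $\mathbb P(S\ge1)$ otherwise. By log-concavity, either factor is at least $e^{-\beta ky}$. Attempts do not overlap, so

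$$\mathbb E\int_0^T\Gamma^k\,dt\ \ge\ e^{-\beta kT}\,\mathbb E_{\mathbb Q}\int_0^T\Gamma^k\,dt .$$

Say that a *peak of height $x\ge1$ occurs at time $t$* if $u_R\le t-x$ at all times before $t$ and a packet arrives in $(t-2\delta,t-\delta)$. We call this the *marker interval* of $t$. At a peak, $\Gamma^k\ge(x-2\delta)^k\ge x^k/2$ on $(t-\delta,t)$. If such a peak occurs by time $T\le5$ with $\mathbb Q$-probability at least $\varepsilon$, then

$$\mathbb E\int_0^5\Gamma^k\,dt\gtrsim\varepsilon\,(xe^{-\beta T})^k. \tag{10}$$

Any three intervals of length $\delta$ contain disjoint subintervals of length $\delta/3$. Since $\lambda\delta\ge1/20$, they all contain arrivals with probability at least an absolute constant $c>0$.

We now work under $\mathbb Q$. Note that the stamp carried by an attempt is at most its starting time.

*The bound $L_2$.* Let $\tau$ be the first time at which an attempt begun at or after $0$ has run for one time unit.

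If $\tau>1+\theta$, then $u_R\le0$ before time $1+\theta$. An arrival in the marker interval then gives a peak of height $1+\theta$ at that time. Hence either this peak has probability at least $c/2$, or $\mathbb Q(\tau\le1+\theta)\ge c/2$.

Consider the second case. Every attempt begun before $\tau$ began by $\tau-1$, and no later attempt completes before $\tau+1$. The marker interval of $\tau+1$ lies after the stopping time $\tau$. So a peak of height $2$ occurs by time $2+\theta$ with probability at least $c^2/2$. In both cases, (10) gives the claim.

*The bound $L_3$.* Now let $\tau$ be the first time, not earlier than $1+w$, at which an attempt has run for exactly $1-g$.

If $\tau>2.05+w$, no attempt begun in $[z,1.05+z]$ completes, so $u_R\le z$ before time $2.05+z$. As above, either a peak of height $2.05$ occurs at time $2.05+z$ with probability at least $c/2$, or $\mathbb Q(\tau\le2.05+w)\ge c/2$. The first alternative gives the first term of $L_3$.

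In the second alternative, require that no packet arrives in $(\tau,\tau+z]$. Require also that packets arrive in the marker intervals of $\tau+1$, $\tau+z+1$ and $\tau+g+2$, all of which lie after $\tau+z$. Since $\tau$ is a stopping time, these events and $\tau\le2.05+w$ hold together with probability at least $c^2e^{-\lambda z}/2$.

Let $s=\tau-1+g$ be the start of the attempt that defines $\tau$. One of three cases occurs.

1. *That attempt is aborted before it has run for one time unit.* Every earlier completed attempt began by $\max(0,s-1)$, and no later attempt completes before $\tau+1$. There is a peak at $\tau+1$ of height $\min(\tau+1,3-g)\ge2+w$.

2. *That attempt runs for one time unit, and no attempt begun in $[\tau+g,\tau+z]$ does.* Then $u_R\le s$ before $\tau+z+1$. There is a peak of height $2+w$ at that time.

3. *That attempt runs for one time unit, and so does an attempt begun at some $s'\in[\tau+g,\tau+z]$.* Every attempt begun before $s'+1$ carries a stamp at most $\tau$. No later attempt completes before $s'+2$. There is a peak of height $2+g$ at $\tau+g+2$.

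The peaks in the first two cases occur by time $3.05+w+z$, and the third occurs by time $4.05+z$. One of the cases has probability at least $c^2e^{-\lambda z}/6$, and (10) completes the proof. ∎

### C. General IFR Service

**Theorem 2.** *For every IFR service time, every $\lambda$ and every $k\ge2$,*

$$I_k(\pi_1)\lesssim2^{k/3}\qquad\text{and}\qquad I_k(\pi_2)\lesssim2^{k/3}.$$

*Proof.* By (9) and $q\le1$, it suffices to find an applicable $L_j$ with $U\le2^{1/3}L_j$.

*Case 1: $\alpha\ge0.4$.* Here $U\le2.5e^{-0.2-2\beta}$. Take $\theta=\max(0,2e^{-\beta}-1)$, which gives

$$L_2=2e^{-2\beta-\beta\theta}. \tag{11}$$

The inequality $e^{-\beta}\le1/(1+\beta)$ shows that $\beta\theta\le3-2\sqrt2<0.172$. Hence $U/L_2<1.22<2^{1/3}$.

*Case 2: $\alpha<0.4$ and $\alpha-\beta\le\alpha_0$.* Then $U/L_1=e^{\alpha-\beta}\le2^{1/3}$.

*Case 3: $0.24\le\alpha<0.4$ and $\beta<\alpha-\alpha_0$.* Take $\theta=1$, so that $L_2=2e^{-3\beta}$. Then

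$$\frac U{L_2}\le2^{-1/3}\,\frac{e^{3\alpha-1}}{2\alpha}.$$

The last fraction is log-convex in $\alpha$. It is below $1.58<2^{2/3}$ at both endpoints, and therefore on the whole interval.

*Case 4: $\alpha_0<\alpha<0.24$ and $\beta<\alpha-\alpha_0<0.01$.* Choose

$$2+g=\frac{1+0.4\beta}{2\alpha},\qquad 2+w=\frac{1-0.4\beta}{2\alpha}.$$

Then $0<w<0.165$, $z<0.33$ and $\alpha z=1-4\alpha$. Put $W=e^{4\alpha-1}/(2\alpha)$, which is below $2.01$ for $\alpha_0\le\alpha\le1/4$. We get

$$L_3\ge W\min\big\{e^{-2.38\beta},\ (1-0.4\beta)e^{-3.55\beta},\ (1+0.4\beta)e^{-4.38\beta}\big\}\ge We^{-4\beta}.$$

Consequently

$$\Big(\frac U{L_1}\Big)^2\frac U{L_3}\le e^{2\alpha-2\beta}\cdot2e^{-2\alpha+2\beta}=2,$$

so one of the two ratios is at most $2^{1/3}$. ∎

### D. Deterministic Service

The bound $L_3$ comes from a pause in the arrivals around a service completion. Sending the buffered packet delivers stale data, while waiting for a new packet delays the next delivery. The following rule balances these two losses.

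**Wait-matched preemption ($\pi_w$).** Operate as M/GI/1/2\*, with one exception. An arrival replaces the packet in service if that packet has so far spent less time in service than it spent in the buffer.

The rule uses neither $\lambda$ nor $k$. Define

$$v(\alpha)=\begin{cases}e^{\alpha-1}/\alpha,&0<\alpha\le\alpha_0,\\ e^{4\alpha-1}/(2\alpha),&\alpha_0\le\alpha\le1/4,\\ 2,&\alpha\ge1/4.\end{cases}$$

**Theorem 3.** *Let $S=1$ with probability one. For every $\lambda$ and every $k\ge2$,*

$$M_k^*\approx M_k(\pi_w)\approx\min(1,\lambda)\,v(\lambda/k)^k .$$

*At $\lambda=\alpha_0k$,*

$$I_k(\pi_1)\approx2^{k/3},\qquad I_k(\pi_2)\gtrsim\big(2^{-2/3}e\ln2\big)^k=(1.1869\ldots)^k .$$

*Proof.* Here $\beta=0$. For $\alpha\le\alpha_0$, the bound $M_k^*\gtrsim qv^k$ is Lemma 3. For $\alpha_0<\alpha<1/4$, use $L_3$ with $g=w=1/(2\alpha)-2$. For $\alpha\ge1/4$, use $L_2$ with $\theta=1$.

We next bound $M_k(\pi_w)$. A packet that has not waited is never preempted. There are therefore at most two service starts per delivery and at most one per arrival, so their rate is at most $2q$.

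Consider a delivered packet that entered service at time $s$ after waiting for $g\in[0,1)$. No other packet arrives in $(s-g,s+g)$. Let the next delivered packet enter service at $s+1+w$. Between the two deliveries, $\Gamma\le2+g+w$, and $\Gamma=0$ while the server is idle.

*No packet arrives in $(s,s+1)$.* Then $1+g+w$ is an inter-arrival time, and the server is busy for one time unit between the deliveries. These cycles contribute at most $\lambda\,\mathbb E[(1+X)^k;X\ge1]$ to $M_k(\pi_w)$.

*Some packet arrives in $(s,s+1)$.* Either $w=0$, or the buffered packet is preempted after time $w<1$. Thus $(s+1-w,s+1+w)$ also contains no arrival. An arrival separates this interval from $(s-g,s+g)$.

Such a cycle with $g\ge y_1$ and $w\ge y_2$ therefore requires two disjoint arrival-free intervals of lengths $2y_1$ and $2y_2$. They lie at fixed offsets after a service start, which is $s-1$ if $y_1>0$ and $s$ if $y_1=0$. The rate of these cycles is at most $2q\,e^{-2\lambda(y_1+y_2)}$, and each lasts less than two time units.

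Expanding $(2+g+w)^k$ and integrating this tail bound term by term, we obtain

$$M_k(\pi_w)\le\lambda\,\mathbb E[(1+X)^k;X\ge1]+4q\,\mathbb E\Big[\Big(2+\frac{X+X'}2\Big)^k\Big].$$

By Lemma 2, the second term is

$$\lesssim q\max_{y\ge0}\big((2+y)e^{-2\alpha y}\big)^k\le qv^k .$$

If $\alpha\le1$, then $\lambda\le kq$, and the first term is $\lesssim q(e^{\alpha-1}/\alpha)^k\le qv^k$ in the same way. If $\alpha>1$, the first term equals $\lambda e^{-\lambda}\mathbb E[(2+X)^k]$, which is at most $2^k\mathbb E[e^{kX/2}]\le2^{k+1}$. This proves the first claim.

Now let $\alpha\ge1/5$. Under $\pi_1$ and $\pi_2$, service starts have rate at least $\lambda/(1+\lambda)\ge2/7$.

Under $\pi_1$, a service that follows an idle time $X$ ends in a peak of height $2+X$ whenever its marker interval contains an arrival. Hence

$$M_k(\pi_1)\gtrsim\mathbb E[(2+X)^k]\ge\max_{y\ge0}\big((2+y)e^{-\alpha y}\big)^k. \tag{12}$$

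Under $\pi_2$, take a service start as time $0$. Suppose that packets arrive in $(0,\delta)$, in $(1,2)$ and in the marker interval of $3$, and that none arrives in $[\delta,1]$. This has probability at least $ce^{-\lambda}$ and produces a peak of height $3-\delta$ at time $3$. Hence

$$M_k(\pi_2)\gtrsim(3e^{-\alpha})^k. \tag{13}$$

At $\alpha=\alpha_0$, the bases in (12) and (13), divided by $v(\alpha_0)$, equal $2^{1/3}$ and $2^{-2/3}e\ln2$. Theorem 2 gives the matching upper bound for $\pi_1$. ∎

**Remark 2.** Full preemption does not avoid this loss. For $S=1$, its mean rAoI is $(e^\lambda-1)/\lambda$ [4], so its $k$th moment is at least the $k$th power of that number. At $\lambda=\alpha_0k$, all three schemes of [4] are thus exponentially far from optimal as $k$ grows.

### E. Large Arrival Rates and Truncated Exponential Service

Theorem 3 ties the arrival rate to $k$. An exponential gap also remains when $\lambda\to\infty$ first, where $\pi_1$ and $\pi_2$ have the same limit. Define

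$$\kappa=\exp\Big(\max_{\beta\ge0}\beta(2e^{-\beta}-1)\Big)=1.1557\ldots,$$

where the maximum is attained at $\beta^*=0.3149\ldots$

**Theorem 4.** *For $i=1,2$ and $k\ge2$,*

$$\sup_{S\ \mathrm{IFR}}\ \limsup_{\lambda\to\infty}I_k(\pi_i)\approx\kappa^k .$$

*Proof.* By Remark 1 and (1), the limit of $M_k(\pi_i)$ is at most $\mathbb E[(S+S')^k]$. As in Section IV-A, this is $\lesssim(2e^{-2\beta})^k$ in a suitable unit of time, which now does not depend on $\lambda$. Lemma 4 and (11) give the upper bound.

For the lower bound, take $\beta=\beta^*$ and $\theta=2e^{-\beta}-1=0.459\ldots$ Let $S$ be the minimum of $1$ and an exponential variable of rate $\beta k$. This law is IFR, and

$$\mathbb E[(S+S_e)^k]\ge\mathbb P(S=1)\,\mathbb P(S_e>1-\delta)\,(2-\delta)^k\gtrsim(2e^{-2\beta})^k. \tag{14}$$

We use a policy of the double-threshold form proposed in [10]. Let $A(t)$ be the time since the start of the last completed attempt, with $A(0)=0$. Whenever an attempt ends, start another on the newest packet. If $A<\theta$ at its start, abort it after time $\delta$. Otherwise let it finish.

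The process $A$ is independent of the arrivals. Every attempt starts with $A\le1$, so $A\le2$ always. Since $\Gamma(t)\le A(t)+\Delta_T(t-A(t))$,

$$\limsup_{\lambda\to\infty}M_k^*\le\sup_{t\ge3}\mathbb E[A^k(t)].$$

Generate the exponential completions by a Poisson clock of rate $\beta k$. If $A(t)>x$, the clock has at most one point in $(t-x,t]$. Thus $\mathbb P(A(t)>x)\lesssim e^{-\beta kx}$.

Suppose in addition that $x\ge1+\theta+\delta$. The current attempt then began with $A>\theta+\delta$, so it followed a completed attempt longer than $\delta$. That attempt itself began with $A\ge\theta$. The clock therefore has at most two points in $(t-x-\theta,t]$, which gives $\mathbb P(A(t)>x)\lesssim e^{-\beta k(x+\theta)}$.

The function $xe^{-\beta x}$ increases on $[0,2]$. Integrating the two tail bounds gives

$$\mathbb E[A^k(t)]\lesssim\max\big\{(1+\theta)e^{-\beta(1+\theta)},\ 2e^{-\beta(2+\theta)}\big\}^k=\big(2e^{-2\beta}/\kappa\big)^k .$$

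Comparison with (14) and Remark 1 completes the proof. ∎

## V. Numerical Results

The table evaluates the large-$k$ behavior of $M_k^{1/k}$ for $S=1$ and $\lambda=\alpha k$. The first row is the limit $v(\alpha)$. The second is the limit given by (12), which is tight by Lemma 2 and $M_k(\pi_1)\le\mathbb E[(2+X)^k]$. The third is the lower bound $\max\{3e^{-\alpha},v(\alpha)\}$.

| $\alpha$ | 0.2 | $\alpha_0$ | 0.25 | 0.3 | 0.4 | 0.5 |
|---|---|---|---|---|---|---|
| Optimum, and $\pi_w$ | 2.247 | 2.006 | 2 | 2 | 2 | 2 |
| M/D/1/1 | 2.744 | 2.527 | 2.426 | 2.234 | 2.047 | 2 |
| M/D/1/2\*, at least | 2.456 | 2.381 | 2.336 | 2.222 | 2.010 | 2 |

Wait-matched preemption reaches the floor of two service times at $\alpha=1/4$. M/D/1/1 needs twice that arrival rate to reach the same floor.

## VI. Conclusions

We bounded how much causal packet management can improve the rAoI moments of M/GI/1/1 and M/GI/1/2\* when arrivals are Poisson and preempted work is lost. For NBU service, the sharp factors for the first three moments are $2$, $3$ and $4$. For IFR service, and up to polynomial factors in $k$, the worst case is $2^{k/3}$ for M/GI/1/1, and it is $\kappa^k$ for both schemes in the limit of large arrival rates.

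Two questions remain open. For M/GI/1/2\* over all arrival rates and IFR distributions, we have only placed the exponential base between $1.1869$ and $2^{1/3}=1.2599\ldots$ We have also not optimized the polynomial factors, so the first $k$ at which the bound $k+1$ fails is not determined.
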